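# Breaking Ties Neutrally in Almost All Tournaments with Supports of Size $\tilde O(m^{17/14})$

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimal support explains a tournament winner by a set of pairwise comparisons that guarantees its victory. With $m$ candidates, the uncovered set has supports of size $m-1$ but almost always selects everybody. The Copeland rule almost always selects one candidate but needs $\Theta(m^2)$ comparisons. We ask how many comparisons it takes to explain a unique winner, or a unique ranking, when all candidates must be treated equally. We show that every solution that almost always agrees with Copeland needs $\Omega(m^{3/2}/\sqrt{\log m})$ comparisons, and that this barrier can be broken by a polynomial factor. There is a neutral rule that returns a single ranking on a $1-o(1)$ fraction of all tournaments, and whose rankings have supports of size $O(m^{17/14}\log^{20}m)$ on every tournament. The same guarantees hold for the winners of a neutral refinement of the uncovered set. The rules are obtained by the probabilistic method, and we do not claim that they are efficiently computable or that the exponent is optimal.

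## 1 Introduction

Tournament solutions choose winners from the results of pairwise contests. To make such choices verifiable, Contet, Grandi, and Mengin (2025) proposed to accompany each winner with a *minimal support* (MS), an inclusion-minimal set of results that makes it win whatever the other results are. They found that the *smallest minimal supports* (SMSs) of the top cycle (TC) and of the uncovered set (UC) are trees, with $m-1$ edges. Those of the Copeland rule (CO) typically contain almost the whole tournament.

The short explanations, however, explain a weak statement. In almost all tournaments, TC and UC select every candidate (Fey 2008), while CO selects exactly one (Malinovsky and Moon 2022). A knockout with a fixed bracket has both a unique winner and a support of size $m-1$, but its outcome depends on the names of the candidates. This leads to our question: *how short can explanations be for a neutral solution that almost always makes a unique choice?*

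A first idea is to modify Copeland on a few tournaments. We show that this cannot bring the exponent below $3/2$. Our main result reaches the exponent $17/14\approx1.214$ by choosing differently, and it explains an entire ranking. High Copeland scores only designate a set of *seeds*. Good results against the seeds designate a much smaller set of *judges*. Results against the judges then determine the top of the ranking. Neither set can be certified exactly within our budget, and the core of the proof is to show that the remaining uncertainty does not change the outcome.

| Tournament solution | Neutral | Almost always one winner | Worst-case SMS size |
|---|---|---|---|
| Knockout, fixed bracket | no | yes | $m-1$ |
| TC, UC | yes | no | $m-1$ |
| CO | yes | yes | $\Theta(m^2)$ |
| Any that almost always agrees with CO (Theorem 1) | either | yes | $\Omega(m^{3/2}/\sqrt{\log m})$ |
| **A refinement of UC (Theorem 8)** | **yes** | **yes** | $O(m^{17/14}\log^{20}m)$ |

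*Table 1: Our results in context. The sizes for TC, UC and CO are due to Contet, Grandi, and Mengin (2025).*

Section 2 fixes notation. Section 3 extends supports to rankings, states the lower bound, and defines seeds and judges. Section 4 builds the certificates, and Section 5 turns them into neutral rules. Proofs omitted from the main text are in the Appendix.

### 1.1 Related Work

Three lines of work are relevant. The first concerns supports, which Contet, Grandi, and Mengin (2025, 2026) studied for the winners and the losers of six fixed solutions. We instead fix the desired properties and optimize over solutions.

The second concerns discriminative power. The Banks set and the minimal covering set almost always select everybody (Fey 2008; Scott and Fey 2012), and the bipartisan set selects half of the candidates on average (Fisher and Ryan 1995). Brandt et al. (2018) ask how discriminating a solution can be under axiomatic constraints. We know of no published work in which the constraint is the size of explanations.

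The third concerns canonical labellings of random graphs. From Babai, Erdős, and Selkow (1980) we take the idea of ordering all vertices by their adjacencies to $O(\log m)$ distinguished ones. Iterated degree statistics are also standard there (see, e.g., Verbitsky and Zhukovskii 2023). These algorithms read the whole graph.

Our sampling tool combines known ideas. Proving that a set is large by exhibiting a randomly marked element goes back to Goldwasser and Sipser (1986). A similar mechanism underlies the narrow random DNFs of Talagrand (1996), which O'Donnell and Wimmer (2007) used to approximate majority. We implement it with minima of exponential variables, as in Cohen (1997) and Li and Anantharam (2021). The lower bound is a sensitivity argument of the kind used for randomized certificates (Aaronson 2008).

## 2 Preliminaries

The set of candidates is $\mathcal C=\{1,\dots,m\}$. A *partial tournament* $\mathcal X$ is an asymmetric relation on $\mathcal C$, and its size $|\mathcal X|$ is its number of edges. It is a *tournament* if every two candidates are compared. The tournaments containing $\mathcal X$ are its *completions*.

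Given a tournament $G$, let $N^+(v)$ be the set of candidates beaten by $v$, and $N^-(v)$ the set of those beating $v$. The *score* of $v$ is $s(v)=|N^+(v)|$. We set $A(u,v)=1$ if $u$ beats $v$, $A(u,v)=-1$ if $v$ beats $u$, and $A(v,v)=0$. A subscript indicates the tournament when needed.

A *tournament solution* $S$ maps each tournament to a nonempty set of candidates. CO selects the candidates of maximum score. UC selects those that reach every other candidate by a path of length at most two.

A property holds for *almost all* tournaments if a uniformly random tournament has it with probability $1-o(1)$ as $m\to\infty$. We write $\lambda=\ln m$, let $\tilde O$ hide powers of $\lambda$, and assume throughout that $m$ is sufficiently large. All asymptotic estimates are uniform over the tournaments and candidates involved. For $f:\mathcal C\to[0,1]$ we write $\|f\|=\sum_v f(v)$.

## 3 Minimal Supports for Decisive Rules

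### 3.1 MSs for Winners and Rankings

A *ranking rule* maps each tournament to a nonempty set of linear orders of $\mathcal C$. We use *rule* for both tournament solutions and ranking rules, and *outcome* for a selected candidate or order.

**Definition 1.** Given a rule $S$, a tournament $G$ and an outcome $o\in S(G)$, a *support* for $o\in S(G)$ is a partial tournament $\mathcal X\subseteq G$ such that $o\in S(H)$ for every completion $H$ of $\mathcal X$. An MS is an inclusion-minimal support, and an SMS is a support of minimum size. The *explanation size* $\kappa_S(m)$ is the largest size of an SMS over all tournaments $G$ with $m$ candidates and all $o\in S(G)$.

**Definition 2.** A rule is *neutral* if it commutes with every permutation of the candidates. It is *decisive* if it returns exactly one outcome on almost all tournaments.

**Example 1.** Consider the cycle $1\to2\to3\to1$. The knockout in which 1 plays 2 and the winner plays 3 elects candidate 3, with support $\{(1,2),(3,1)\}$. A neutral solution must elect all three candidates. This is why decisiveness allows exceptional tournaments. The explanation size allows none.

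### 3.2 Imitating the Copeland Rule

A typical candidate can be made the Copeland winner by reversing $O(\sqrt{m\lambda})$ of its defeats at random. A small support is unlikely to contain any of these edges, which gives the following bound.

**Theorem 1.** *Given a tournament solution $S$, neutral or not, such that $S(G)\subseteq\mathrm{CO}(G)$ for almost all $G$, we have $\kappa_S(m)=\Omega(m^{3/2}/\sqrt{\log m})$.*

### 3.3 Seeds, Judges and Ratings

We first fix parameters that depend only on $m$. Let $t$ be the largest integer such that $h:=m\Pr[s(v)\ge t]\ge m^{5/7}$ in a random tournament. Then $h\sim m^{5/7}$ (Appendix A). Let
$$a=m^{2/7},\qquad \beta=\frac{\sqrt h}{\lambda},\qquad g=\frac{\sqrt a}{\lambda^3},\qquad q=\lceil10\lambda\rceil,\qquad \varepsilon=\frac{a\lambda^3}{\beta}=O(m^{-1/14}\lambda^4).$$
Note that $a=o(\beta)$. Define $\tau$ by $\bar\Phi(\tau/\sqrt h)=a/m$, where $\bar\Phi$ is the upper tail of the standard normal distribution.

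**Definition 3.** Given a tournament, its set of *seeds* is $U=\{u:s(u)\ge t\}$. The *record*, the *weight* and the *rating* of a candidate $v$ are
$$y(v)=\sum_{u\in U}A(v,u),\qquad \varphi(v)=\min\big\{1,e^{\lambda(y(v)-\tau)/\beta}\big\},\qquad Z(v)=\sum_{c\in\mathcal C}\varphi(c)A(v,c).$$
The set of *judges* is $J=\{v:y(v)>\tau-2\beta\}$. The *margin* of $v$ is $\gamma(v)=|s(v)-t+\tfrac12|$.

We use two features of the weights. First, $\varphi(v)\le1/m$ whenever $y(v)\le\tau-\beta$, so the non-judges have total weight at most 1. Second, both $\varphi(v)$ and $\ln\varphi(v)$ are $(\lambda/\beta)$-Lipschitz functions of $y(v)$.

**Definition 4.** A tournament is *typical* if it has the following properties.

- **(P1)** $|U|\le2h$, and $\sum_{v\in B}1/\gamma(v)\le(|B|+h)\lambda^2/\sqrt m$ for every $B\subseteq\mathcal C$.
- **(P2)** At most $a\lambda$ candidates have $y(v)\ge\tau-3\beta$.
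- **(P3)** For all $W,D\subseteq\mathcal C$ with $|W|\le a\lambda$ and $|D|\le a$, we have $\sum_{v\in W}\big(\sum_{u\in D}A(v,u)\big)^2\le a^2\lambda^4$.
- **(P4)** The ratings of the $q+1$ highest-rated candidates differ pairwise by more than $g$.
- **(P5)** For all distinct $u,v$, at least $m/5$ candidates $c$ satisfy $u\to c\to v$.
- **(P6)** There is no set $Q$ of $q$ candidates, together with $q$ disjoint pairs outside $Q$, such that the two members of each pair have the same results against $Q$.

These properties are invariant under renaming the candidates.

**Lemma 2.** *Almost all tournaments are typical.*

## 4 Constructing Small Supports

Our plan is to define a class that contains almost all tournaments, and to find in *every* tournament a small set of edges whose completions within this class all have nearly the same ratings. This includes the possibility that no completion belongs to the class.

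### 4.1 Ranking from a Few Candidates

The next lemma is used twice. It provides temporary names for the candidates, and it extends the top $q$ positions to a full ranking. By a *base* we mean a tuple of $q$ distinct candidates.

**Lemma 3.** *Given a tournament $G$ satisfying (P5) and (P6), and a base $Q$, one can define a ranking $\pi(G,Q)$, by a construction that commutes with renaming, and a partial tournament $\mathcal Y(G,Q)\subseteq G$ of size at most $4qm$, such that $\pi(H,Q)=\pi(G,Q)$ for every typical completion $H$ of $\mathcal Y(G,Q)$.*

*Proof.* The *code* of $v$ is the vector $(A(v,c))_{c\in Q}$. Call $v$ *ambiguous* if another candidate has the same code. Members of $Q$ are not ambiguous, because of the zero in their codes. A class of $n\ge2$ candidates with equal codes contains at least $n/3$ disjoint pairs. Hence (P6) implies that fewer than $3q$ candidates are ambiguous.

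Order the candidates lexicographically by code. Break ties lexicographically by the results against the unambiguous candidates, listed in the order of their codes. Since $m/5>3q$, (P5) shows that no tie remains. This ranking depends only on the edges incident to $Q$ or to an ambiguous candidate, and these edges form $\mathcal Y(G,Q)$. ∎

We write $G^Q$ for the tournament obtained by giving the name $i$ to the $i$-th candidate of $\pi(G,Q)$. The set of all $G^Q$ has at most $m^q$ elements and depends only on the isomorphism class of $G$.

### 4.2 Certifying Sums by Samples

A sample chosen freely by the explainer proves nothing about a sum. We therefore restrict the admissible samples by fixing in advance a positive *mark* $\xi(R)$ for every tuple $R\in\mathcal C^r$ with $1\le r\le m^2$. Let $n_v$ denote the number of occurrences of $v$ in $R$. For a nonzero $f:\mathcal C\to[0,1]$, let
$$p_v=f(v)/\|f\|,\qquad P_f(R)=\prod_{v\in R}p_v^{\,n_v}.$$
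Thus $P_f$ is a probability distribution on $\mathcal C^r$ for each $r$.

The *source functions* of a tournament are $1-\varphi/2$ and, for all $B\subseteq\mathcal C$, the functions $\mathbf 1_B$ and $\varphi\mathbf 1_B$. Its *test functions* are $1-\varphi/2$, $\mathbf 1_{\mathcal C\setminus U}$ and, for all $v\in\mathcal C$, the functions
$$\mathbf 1_{N^+(v)},\quad \mathbf 1_{N^-(v)},\quad \mathbf 1_{U\cap N^-(v)},\quad \varphi\mathbf 1_{N^+(v)},\quad \varphi\mathbf 1_{N^-(v)}.$$

**Definition 5.** A typical tournament $H$ is *sound* if $\xi(R)\ge e^{-\lambda^3}P_f(R)$ for every marked tuple $R$ and every nonzero test function $f$ of $H$. A typical tournament $H$ is *reliable* if $H^Q$ is sound for every base $Q$.

Soundness depends on the names of the candidates, but reliability does not.

**Lemma 4.** *The marks can be chosen so that:*

*(a) almost all tournaments are reliable;*

*(b) for every tournament $G$, every nonzero source function $f$ of $G$ and every $1\le r\le m^2$, some $R\in\mathcal C^r$ satisfies $\xi(R)\le2m^2P_f(R)$ and*
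$$\sum_{v\in J_G}n_v^2\le2\sum_{v\in J_G}(rp_v+r^2p_v^2).\tag{1}$$

*Proof.* Draw the marks independently from the exponential distribution of rate 1. For any probability distribution $\nu$ on $\mathcal C^r$, the minimum of $\xi(R)/\nu(R)$ over the tuples with $\nu(R)>0$ is again exponential of rate 1.

A fixed typical tournament has at most $m^q$ bases, and each $H^Q$ has at most $6m$ test functions. The tournament is therefore unreliable with probability at most $m^q\cdot6m\cdot m^2e^{-\lambda^3}=o(1)$. By Markov's inequality and Lemma 2, (a) holds with probability $1-o(1)$.

Now fix $G$, $f$ and $r$. Under $P_f$ we have $\mathbb E[n_v^2]\le rp_v+r^2p_v^2$, so (1) has probability at least $1/2$. Let $\nu\le2P_f$ be the distribution $P_f$ conditioned on (1). Except with probability $e^{-m^2}$, some $R$ has $\xi(R)\le m^2\nu(R)$, and this tuple satisfies both requirements. There are at most $2^{m^2/2}\,2^{m+2}\,m^2$ triples $(G,f,r)$, so (b) also holds with probability $1-o(1)$. ∎

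We fix such marks, and call a tuple as in (b) an *$r$-sample of $f$*. Since marks are positive, $f$ is positive on its samples.

**Lemma 5.** *Let $L=2\lambda^3$. Given an $r$-sample $R$ of $f$, and a test function $f'$ of a sound tournament such that $f'$ is positive on $R$, we have*
$$\|f\|-\|f'\|\le\frac{\|f\|}{r}\Big(L+\sum_{v\in R}n_v\,\big|\ln f(v)-\ln f'(v)\big|\Big).$$

*Proof.* We have $e^{-\lambda^3}P_{f'}(R)\le\xi(R)\le2m^2P_f(R)$. Hence
$$\big(\|f'\|/\|f\|\big)^r\ge e^{-L}\prod_{v\in R}\big(f'(v)/f(v)\big)^{n_v}.$$
Take $r$-th roots and use $e^{-x}\ge1-x$. ∎

When a function to be sampled below is zero, we take no sample, since $\|f'\|\ge\|f\|$ holds trivially.

### 4.3 Certifying the Ratings

We can now prove the main technical result. It makes no assumption on $G$.

**Proposition 6.** *Given a tournament $G$, there exists $\mathcal X\subseteq G$ of size $O(m^{17/14}\lambda^{20})$ such that every sound completion $H$ of $\mathcal X$ satisfies $|Z_H(x)-Z_G(x)|<g/2$ for all $x\in\mathcal C$.*

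*Proof.* We build $\mathcal X$ in four steps, using only $G$ and the marks. Throughout, $H$ is an arbitrary sound completion of the edges chosen so far. If there is no such $H$, the conclusion holds vacuously and we stop.

**Step 1: the seeds.** For a candidate $v$, take $\lceil2Lm/\gamma_G(v)\rceil$-samples of $\mathbf 1_{N_G^+(v)}$ and of $\mathbf 1_{N_G^-(v)}$. Let $\mathcal X_v$ consist of the edges between $v$ and these samples, so that $|\mathcal X_v|=O(Lm/\gamma_G(v))$. If $H$ contains $\mathcal X_v$, then Lemma 5, applied to wins and to defeats, gives $|s_H(v)-s_G(v)|\le\gamma_G(v)/2$. Consequently,
$$v\in U_H\iff v\in U_G,\qquad\text{and}\qquad \gamma_H(v)\le2\gamma_G(v).\tag{2}$$

If $|U_G|\le2h$, let $R_1$ be a $\lceil Lm/a\rceil$-sample of $\mathbf 1_{\mathcal C\setminus U_G}$, and let $B$ consist of $U_G$ and the members of $R_1$. Otherwise let $B$ consist of $\lfloor2h\rfloor+1$ seeds of $G$. In both cases $|B|=O(Lh)$. Put $K=(|B|+h)\lambda^2/\sqrt m$.

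Suppose that $\sum_{v\in B}1/\gamma_G(v)>2K$. Each term is at most 2, so the sum over some $B'\subseteq B$ lies in $(2K,2K+2]$. We add $\mathcal X_v$ for all $v\in B'$. By (2), $H$ would have $\sum_{v\in B'}1/\gamma_H(v)>K$, contrary to (P1), so we stop.

Otherwise we add $\mathcal X_v$ for all $v\in B$. Either way, the number of edges added is
$$O(Lm(K+1))=O(L^2\lambda^2h\sqrt m)=O(m^{17/14}\lambda^8).$$
If $|U_G|>2h$, then (2) contradicts (P1) and we stop. In the remaining case, $U_G\subseteq U_H$ and $R_1$ avoids $U_H$. Lemma 5 with $f'=\mathbf 1_{\mathcal C\setminus U_H}$ shows that the set of undetected seeds $D=U_H\setminus U_G$ satisfies $|D|\le a$.

**Step 2: the judges of $G$.** Let $W=J_G$ if $|J_G|\le a\lambda$. Otherwise let $W$ consist of $\lfloor a\lambda\rfloor+1$ judges of $G$. We add the $O(ha\lambda)=O(m\lambda)$ edges between $W$ and $U_G$. Then, for $v\in W$,
$$y_H(v)-y_G(v)=\sum_{u\in D}A_H(v,u).$$
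In particular, $y_H(v)\ge\tau-3\beta$ on $W$. If $|J_G|>a\lambda$, this contradicts (P2) and we stop. Otherwise put $\delta(v)=|\ln\varphi_H(v)-\ln\varphi_G(v)|$. Property (P3) of $H$ and the Lipschitz bound give
$$\sum_{v\in J_G}\delta(v)^2\le(\lambda/\beta)^2a^2\lambda^4=\varepsilon^2.\tag{3}$$

**Step 3: the total weight.** We now exclude that $H$ has much more weight than $G$. Let $R_2$ be an $r_2$-sample of $1-\varphi_G/2$, where $r_2=\lceil m^{6/7}\lambda^{16}\rceil\le m/2$.

For each $v\in R_2\setminus J_G$, we add the edges between $v$ and a $\lceil8Lh/\beta\rceil$-sample of $\mathbf 1_{U_G\cap N_G^-(v)}$. This adds $O(r_2\sqrt h\,\lambda^4)=O(m^{17/14}\lambda^{20})$ edges. Since $U_G\subseteq U_H$ and $|U_G|\le2h$, Lemma 5 gives
$$|U_H\cap N_H^-(v)|\ge|U_G\cap N_G^-(v)|-\beta/4.$$
In any tournament, $y(v)=|U\setminus\{v\}|-2|U\cap N^-(v)|$. Hence $y_H(v)\le y_G(v)+a+\beta/2\le\tau-\beta$. Both $\varphi_G$ and $\varphi_H$ are therefore at most $1/m$ on $R_2\setminus J_G$.

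We apply Lemma 5 to $R_2$ with $f=1-\varphi_G/2$ and $f'=1-\varphi_H/2$. We have $|\ln f(v)-\ln f'(v)|\le|\varphi_G(v)-\varphi_H(v)|$. This is at most $1/m$ on $R_2\setminus J_G$ and at most $\delta(v)$ on $J_G$. Moreover, $r_2p_v\le2r_2/m\le1$, so (1) gives $\sum_{v\in J_G}n_v^2\le8a\lambda r_2/m$. By the Cauchy–Schwarz inequality and (3),
$$\|\varphi_H\|-\|\varphi_G\|\le\frac{2m}{r_2}\Big(L+1+\varepsilon\sqrt{8a\lambda r_2/m}\Big)=O(m^{1/7}\lambda^{-7/2})=o(g).\tag{4}$$

**Step 4: the ratings.** Write $M^\pm(x)=\|\varphi\mathbf 1_{N^\pm(x)}\|$, so that $Z(x)=M^+(x)-M^-(x)$. Let $r_3=\lceil m^{3/14}\rceil$. For each candidate $x$ and each sign, we add the edges between $x$ and an $r_3$-sample of $f=\varphi_G\mathbf 1_{J_G\cap N_G^\pm(x)}$. This adds $O(m^{17/14})$ edges.

Here $\|f\|\le a\lambda$ and $\sum_vp_v^2\le1/\|f\|$, so (1) gives $\sum_vn_v^2\le2r_3+2r_3^2/\|f\|$. We apply Lemma 5 with $f'=\varphi_H\mathbf 1_{N_H^\pm(x)}$, followed by the Cauchy–Schwarz inequality and (3):
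$$\|f\|-M_H^\pm(x)\le\frac{a\lambda L}{r_3}+\varepsilon a\lambda\sqrt{2/r_3}+\varepsilon\sqrt{2a\lambda}=\tilde O(m^{3/28})=o(g).$$
The non-judges of $G$ have total weight at most 1. Hence $M_H^\pm(x)\ge M_G^\pm(x)-o(g)$ for both signs. On the other hand, (4) gives
$$M_H^+(x)+M_H^-(x)\le\|\varphi_H\|\le M_G^+(x)+M_G^-(x)+1+o(g).$$
Thus $|M_H^\pm(x)-M_G^\pm(x)|=o(g)$ for both signs, and $|Z_H(x)-Z_G(x)|=o(g)$. ∎

The exponent comes from balancing three costs. Up to logarithmic factors, listing the seeds takes $h\sqrt m$ edges, limiting the undetected seeds to $a$ takes $m^{3/2}/a$, and Step 3 takes $m\varepsilon^2\sqrt h\approx ma^2/\sqrt h$. These coincide for $h=m^{5/7}$ and $a=m^{2/7}$.

## 5 Certified Neutral Explanations

Proposition 6 only controls sound completions, whereas a support must work in all of them. We close this gap by letting the rule return every outcome that has a short certificate.

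**Theorem 7.** *There exists a neutral and decisive ranking rule $T$ with $\kappa_T(m)=O(m^{17/14}\log^{20}m)$. Moreover, $T(G)$ contains all rankings whenever $\mathrm{UC}(G)\ne\mathcal C$.*

*Proof.* For the finitely many small values of $m$, let $T$ return all rankings. For large $m$ and a reliable tournament $H$, let $Q_H$ list the $q$ highest-rated candidates in decreasing order of rating. This base is well defined by (P4). Put $\pi^*(H)=\pi(H,Q_H)$.

Let $k=Cm^{17/14}\lambda^{20}$ for a sufficiently large constant $C$. Say that $\mathcal X$ *certifies* a ranking $\pi$ if $|\mathcal X|\le k$ and $\pi^*(H)=\pi$ for every reliable completion $H$ of $\mathcal X$. Define
$$T(G)=\{\pi:\text{some }\mathcal X\subseteq G\text{ certifies }\pi\}.$$

Reliability is invariant under renaming and $\pi^*$ commutes with renaming, so $T$ is neutral. If $\mathcal X$ certifies $\pi$, then $\pi\in T(H)$ for every completion $H$ of $\mathcal X$, reliable or not. Thus $\mathcal X$ is a support and $\kappa_T(m)\le k$. If $G$ is reliable, then $T(G)\subseteq\{\pi^*(G)\}$. By Lemma 4(a), decisiveness follows once we show that $T(G)$ is never empty.

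Suppose first that $G$ violates (P5) or (P6). The violation is witnessed by at most $2m$ or $2q^2$ edges, respectively. These edges have no reliable completion, so they certify every ranking. Since (P5) implies $\mathrm{UC}(G)=\mathcal C$, this also proves the last claim of the theorem.

Suppose now that $G$ satisfies (P5) and (P6). Choose any base $Q$. Apply Proposition 6 to $G^Q$, and let $\mathcal X'\subseteq G$ be the resulting edges under their original names. Let $Q^*$ list $q$ highest-rated candidates of $G$ in decreasing order of rating, with ties broken arbitrarily. Set
$$\mathcal X=\mathcal Y(G,Q)\cup\mathcal X'\cup\mathcal Y(G,Q^*).$$
Then $|\mathcal X|\le k$.

Let $H$ be a reliable completion of $\mathcal X$. By Lemma 3, $\pi(H,Q)=\pi(G,Q)$, so $H^Q$ and $G^Q$ arise from the same renaming. Hence $H^Q$ is a sound completion of the renamed $\mathcal X'$, and $|Z_H(x)-Z_G(x)|<g/2$ for all $x$. Property (P4) of $H$ now forces $Q_H=Q^*$. By Lemma 3 again, $\pi^*(H)=\pi(G,Q^*)$. Therefore $\mathcal X$ certifies $\pi(G,Q^*)$. ∎

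The result for winners follows.

**Theorem 8.** *There exists a neutral and decisive tournament solution $S$ such that $S(G)\subseteq\mathrm{UC}(G)$ for every tournament $G$, and $\kappa_S(m)=O(m^{17/14}\log^{20}m)$. In particular, $S$ selects only the Condorcet winner whenever there is one.*

*Proof.* Let $S(G)$ consist of the members of $\mathrm{UC}(G)$ that come first in some ranking of $T(G)$. This set is nonempty, because either $\mathrm{UC}(G)=\mathcal C$ or $T(G)$ contains all rankings. Neutrality and decisiveness are inherited from $T$. Given $w\in S(G)$, take an SMS for a ranking headed by $w$, and add a spanning out-tree of depth at most two rooted at $w$. The union is a support of size at most $\kappa_T(m)+m-1$. ∎

Explaining a full ranking also lets us remove the dependence on names from any single-winner solution, at an additive cost.

**Corollary 9.** *Given a tournament solution $F$ that always selects one candidate, there exists a neutral and decisive solution $S$ with $\kappa_S(m)\le\kappa_F(m)+O(m^{17/14}\log^{20}m)$, such that every $w\in S(G)$ is the winner of $F$ under some renaming of the candidates of $G$.*

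*Proof.* For each $\pi\in T(G)$, rename the candidates by their positions in $\pi$, and select the candidate that $F$ then elects. This solution is neutral and decisive because $T$ is. A support for $\pi$, together with a support for the winner of $F$ under this renaming, is a support for that candidate. ∎

For instance, a knockout can be given a neutral bracket that is unique in almost all tournaments. The bracket and the champion are then explained together by $\tilde O(m^{17/14})$ comparisons.

## 6 Conclusions

A neutral rule can make a unique choice on almost all tournaments, and even rank all candidates, with explanations polynomially shorter than those of any imitation of Copeland. The bound on explanations holds on every tournament, while uniqueness refers to the uniform distribution.

The result is an asymptotic existence theorem. Our rules depend on marks obtained by the probabilistic method, and we have not shown them to be monotone or efficiently computable. The optimal exponent also remains open. For a Condorcet-consistent solution, a support must contain a defeat of every rival, since otherwise that rival is a Condorcet winner in some completion. The best exponent for neutral, decisive and Condorcet-consistent solutions therefore lies in $[1,17/14]$. It would be interesting to know whether it exceeds 1.

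# Appendix

## A Probabilistic Tools

Let $V_n$ be a sum of $n$ independent uniform signs, where $m^{1/4}\le n\le m$.

**(F1)** Uniformly for $z=O(\sqrt{n\lambda})$, we have $\Pr[V_n\ge z]\sim\bar\Phi(z/\sqrt n)$ (Feller 1968, Chapter VII). In this range, changing $z$ by $o(\sqrt{n/\lambda})$, or $n$ by a factor $1+o(1/\lambda)$, therefore changes the probability by a factor $1+o(1)$. Hoeffding's inequality gives $t=m/2+O(\sqrt{m\lambda})$, so $h\sim m^{5/7}$.

**(F2)** For every real $z$ and every $1\le d\le\sqrt{n/\lambda}$,
$$\Pr[|V_n-z|\le d]\le O\big(d\sqrt{\lambda/n}\big)\Pr[V_n>z+d]+m^{-3}.$$
If $z-d>\sqrt{6n\lambda}$, this follows from Hoeffding's inequality. Otherwise, observe that every attainable value $j\le3\sqrt{n\lambda}$ satisfies
$$\frac{\Pr[V_n=j+2]}{\Pr[V_n=j]}=\frac{n-j}{n+j+2}\ge1-O\big(\sqrt{\lambda/n}\big).$$
So each of the $O(d)$ attainable values in $[z-d,z+d]$ is at most a constant times as likely as each of the first $\lceil\sqrt{n/\lambda}\rceil$ attainable values above $z+d$. This proves (F2).

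Together, (F1) and (F2) show that for $m-30\le n\le m$ and $|j-t|\le2\sqrt m/\lambda$,
$$\Pr[\mathrm{Bin}(n,\tfrac12)=j]=O(h\sqrt\lambda\,m^{-3/2}).\tag{5}$$

**(F3)** For any $\theta$, the indicators of the events $s(v)\ge\theta$ in a random tournament are negatively associated. Indeed, the two win indicators of a match are negatively associated, and this property is preserved by independent unions and by increasing functions of disjoint sets of variables (Joag-Dev and Proschan 1983). Thus the indicators are pairwise negatively correlated, and their sum satisfies the Chernoff bounds (Dubhashi and Ranjan 1998).

## B Proofs for Section 3

### B.1 Proof of Theorem 1

Let $k=\kappa_S(m)$. For each tournament $G$, fix $w_G\in S(G)$ and a support $\mathcal X_G$ for it of size at most $k$. Let $\theta$ be the least integer with $p:=\Pr[s(v)\ge\theta]\le1/(4m)$. By (F1), $p\sim1/(4m)$.

Draw independently a uniform tournament $G$, a uniform candidate $v$, and an integer $j$ distributed as a score conditioned on being at least $\theta$. Obtain $G'$ by giving $v$ the score $j$: reverse a uniformly random set of $j-s_G(v)$ of its defeats, or of $s_G(v)-j$ of its wins if $j<s_G(v)$.

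By symmetry, given $v$, the tournament $G'$ is uniform among those with $s(v)\ge\theta$. The density of $G'$ with respect to the uniform distribution is therefore $I/(mp)$, where $I$ counts the candidates of score at least $\theta$. By (F3), $\mathbb E[I^2]\le mp+(mp)^2$, so this density has bounded second moment. By the Cauchy–Schwarz inequality, $S(G')\subseteq\mathrm{CO}(G')$ with probability $1-o(1)$.

Let $\mathcal E$ be the event that all scores in $G$ are below $\theta$, that $v\ne w_G$, and that both $s_G(v)$ and $j$ are within $2\sqrt{m\lambda}$ of $m/2$. The union bound and Hoeffding's inequality give $\Pr[\mathcal E]\ge3/4-o(1)$. On $\mathcal E$ we have $\mathrm{CO}(G')=\{v\}$. If in addition $\mathcal X_G\subseteq G'$, then $w_G\in S(G')\setminus\mathrm{CO}(G')$. Hence
$$\Pr[\mathcal E\text{ and }\mathcal X_G\not\subseteq G']\ge3/4-o(1).$$

On $\mathcal E$, only defeats of $v$ are reversed. There are at least $m/3$ of them, so each is reversed with probability at most $12\sqrt{\lambda/m}$. On average over $v$, the support $\mathcal X_G$ contains at most $k/m$ defeats of $v$. The last displayed probability is thus at most $12k\sqrt\lambda/m^{3/2}$, and the bound follows. ∎

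### B.2 Proof of Lemma 2

Let $G$ be a uniformly random tournament.

**Properties (P5) and (P6).** The number of paths $u\to c\to v$ is distributed as $\mathrm{Bin}(m-2,1/4)$, so (P5) follows from the Chernoff and union bounds. Property (P6) fails with probability at most $m^{3q}2^{-q^2}=o(1)$.

**Property (P3).** Fix $W$, $D$ and a Euclidean unit vector $b$ supported on $W$. Then
$$b^{\mathsf T}A\mathbf 1_D=\sum_{u<v}A(u,v)\big(b_u\mathbf 1_D(v)-b_v\mathbf 1_D(u)\big).$$
By Lagrange's identity, the squared coefficients sum to at most $|D|\le a$. By Hoeffding's inequality, the sum exceeds $a\lambda^2/2$ with probability at most $e^{-a\lambda^4/8}$. The unit sphere of $\mathbb R^W$ has a $\frac12$-net of size at most $5^{|W|}$, and the Euclidean norm of a vector is at most twice its largest inner product with this net. There are $e^{O(a\lambda^2)}$ choices of $W$, $D$ and a net point. So (P3) fails with probability at most $m^{-2}$.

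**Property (P1).** By (F3), $\big||U|-h\big|\le h^{3/4}$ except with probability $2e^{-\sqrt h/3}$. By (5), the sum of $1/\gamma(v)$ over the candidates with $\gamma(v)\le\sqrt m/\lambda$ has expectation $O(h\lambda^{3/2}/\sqrt m)$. By Markov's inequality, this sum is at most $h\lambda^2/\sqrt m$ with probability $1-o(1)$. Every other candidate has $1/\gamma(v)\le\lambda/\sqrt m$, which gives (P1).

**Removing a few candidates.** The two remaining properties require separating the results of a candidate from the choice of seeds. Let $\mathcal E_0$ be the event that $\big||U|-h\big|\le h^{3/4}$ and that at most $a/2$ candidates have a score in $[t,t+\lambda]$.

Given the edges among 30 fixed candidates, their scores are independent. By (5), the expected number of 30-element sets whose scores all lie in $[t,t+\lambda]$ is $\tilde O((h/\sqrt m)^{30})$. Markov's inequality bounds the probability of having more than $a/2$ such candidates by $\tilde O\big((h/(a\sqrt m))^{30}\big)=\tilde O(m^{-30/14})$. Thus $\mathcal E_0$ fails with probability at most $m^{-2}$.

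For a set $B$ of at most $\lambda$ candidates, let $U_B$ consist of the candidates outside $B$ that beat at least $t$ candidates outside $B$. Let $y_B(v)=\sum_{u\in U_B}A(v,u)$. We have $U_B\subseteq U$. On $\mathcal E_0$ we also have
$$|U\setminus U_B|\le a,\qquad |y(v)-y_B(v)|\le a\ \text{ for all }v,\qquad \big||U_B|-h\big|\le2h^{3/4}.$$
Given the subtournament $G-B$, the values $y_B(v)$ for $v\in B$ are independent copies of $V_{|U_B|}$. Since $3\beta+a=o(\sqrt{h/\lambda})$, (F1) gives, uniformly for $|z-\tau|\le3\beta$,
$$\Pr[\mathcal E_0\text{ and }y(v)\ge z\text{ for all }v\in B]\le\big((1+o(1))\,a/m\big)^{|B|}.\tag{6}$$
For $B=\{v\}$, the same argument applied to the event $y_B(v)\ge z+a$ gives the lower bound $(1-o(1))a/m-m^{-2}=(1-o(1))a/m$.

**Property (P2).** Apply (6) with $z=\tau-3\beta$ and $|B|=\ell=\lfloor\lambda\rfloor$. Counting ordered $\ell$-tuples of distinct candidates, Markov's inequality gives
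$$\Pr[\mathcal E_0\text{ holds and (P2) fails}]\le\Big(\frac{2a}{a\lambda-\ell}\Big)^{\ell}\le m^{-2}.$$

**Property (P4).** Let $I'$ be the number of candidates with $y(v)\ge\tau+\beta$ if $\mathcal E_0$ holds, and 0 otherwise. By (6) and the lower bound following it, $\mathbb E[I']\sim a$ and $\mathbb E[I'^2]\le(1+o(1))a^2$. By Chebyshev's inequality, $I'\ge a/2$ with probability $1-o(1)$.

Fix a candidate $x$. For $v\ne x$, define $\varphi_x(v)$ like $\varphi(v)$, using $y_{\{x\}}$ in place of $y$. For every candidate $c$, let
$$Z_x(c)=\sum_{v\ne x}\varphi_x(v)A(c,v).$$
Let $\mathcal E_1$ be the event that $\mathcal E_0$, (P2) and (P3) all hold. It fails with probability at most $3m^{-2}$. On $\mathcal E_1$, apply (P3) to $W=\{v:y(v)\ge\tau-3\beta\}$ and $D=U\setminus U_{\{x\}}$. Outside $W$, both $\varphi$ and $\varphi_x$ are at most $1/m$. The Lipschitz bound and the Cauchy–Schwarz inequality give, for all $x$ and $c$,
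$$|Z(c)-Z_x(c)|\le\varepsilon\sqrt{a\lambda}+2\le g.\tag{7}$$

For $1\le j\le q$, let $z_{x,j}$ be the $j$-th largest of the values $Z_x(c)$ with $c\ne x$. Let $\mathcal F_x$ be the event that at least $a/3$ candidates $v\ne x$ have $\varphi_x(v)=1$. The function $\varphi_x$, the number $z_{x,j}$ and the event $\mathcal F_x$ are all determined by $G-x$. If $I'\ge a/2$, then $\mathcal F_x$ holds for every $x$.

Condition on a subtournament $G-x$ for which $\mathcal F_x$ holds. Condition also on all results of $x$ except those against $\lceil a/3\rceil$ candidates with $\varphi_x(v)=1$. Then $Z_x(x)$ is a constant plus $V_{\lceil a/3\rceil}$. Applying (F2) with $d=3g$ and averaging, we obtain
$$\Pr\big[\mathcal F_x\text{ and }|Z_x(x)-z_{x,j}|\le3g\big]\le O(\lambda^{-5/2})\Pr\big[Z_x(x)>z_{x,j}+3g\big]+m^{-3}.\tag{8}$$

On $\mathcal E_1$, the inequality $Z_x(x)>z_{x,j}+3g$ implies by (7) that fewer than $j$ other candidates have rating at least $Z(x)$. At most $j$ candidates $x$ have this property. So, for each $j$, the probabilities on the right of (8) sum over $x$ to at most $j+3/m$. The sum of (8) over all $x$ and all $j\le q$ is therefore $O(q^2\lambda^{-5/2})+qm^{-2}=o(1)$.

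Finally, suppose that $\mathcal E_1$ holds, that $I'\ge a/2$, and that (P4) fails. Sort the candidates by decreasing rating. For some $j\le q$, the ratings in positions $j$ and $j+1$ differ by at most $g$. If $x$ is the candidate in position $j+1$, then (7) gives $|Z_x(x)-z_{x,j}|\le3g$. Thus one of the events on the left of (8) occurs, and (P4) fails with probability $o(1)$. ∎
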